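# SGLB with One Brownian Motion per Tree: A Short Proof of the Diffusion Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the main theorem of Ustimenko & Prokhorenkova (2021): as the learning rate tends to zero, Stochastic Gradient Langevin Boosting (SGLB) converges weakly to a preconditioned Langevin diffusion. We assign to each tree structure its own Brownian motion, which advances only when that structure is selected. The theorem then follows from a law of large numbers and Grönwall's inequality. No diffusion approximation theorem, central limit theorem, tightness argument, or stochastic integral is needed. As by-products, we recover the $\epsilon^{1/4}$ approximation rate and the global convergence guarantee.

## 1. Introduction

Gradient boosting builds a predictor by repeatedly fitting a simple model, usually a decision tree, to the gradient of the loss (Friedman, 2001). For a non-convex loss, this procedure may stall far from the optimum. Ustimenko & Prokhorenkova (2021) addressed the problem with SGLB, which shrinks the model and perturbs the gradients with Gaussian noise. Their main theorem (Theorem 1 of that paper) identifies the limit of SGLB for small learning rates as a Langevin diffusion.

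The difficulty in this theorem lies in the noise. At each iteration, the Gaussian vector is projected onto a random subspace determined by the selected tree. The resulting increments are in general neither Gaussian nor independent. Driving the algorithm and the diffusion by the same Wiener process does not help, since the random projector keeps fluctuating however small the learning rate is. The earlier proofs therefore use a general limit theorem to show that the accumulated noise becomes Brownian.

We avoid this step by grouping the noise by tree. The terms belonging to one tree share one projector and are exactly Gaussian, so they can be read off a single Brownian path. The accumulated noise is then a finite sum of projected Brownian motions, each evaluated at the total time spent on its tree. All that has to be proved is that these times converge, and this is a second-moment computation.

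Section 2 reviews earlier proofs and the origins of our tools. Sections 3 and 4 describe the setting and the algorithm, and Section 5 states the results. The entire proof of the main theorem is in Sections 6.1 and 6.2. Sections 6.3 and 6.4 derive the two by-products, and Section 7 concludes.

## 2. Related Work

**Diffusion limits of boosting.** Ustimenko & Prokhorenkova (2021) compute the conditional mean and covariance of one iteration. They leave the passage to the limit to a theorem of Gikhman & Skorokhod (1996), in the multidimensional form of Kushner (1974). Theorems of this kind require proving tightness of the path laws and identifying their limit (see also Stroock & Varadhan, 1979). From the original proof we keep only the observation that Gaussian smoothing makes the tree distribution nearly constant, which we prove in (3).

Ustimenko & Beznosikov (2023) treat a much wider class of chains and report a Wasserstein rate of $\epsilon^{1/4}$ for SGLB. Their argument uses a quantitative central limit theorem, several auxiliary processes, a Girsanov-type formula, and a transport inequality. For boosting without injected noise, Dombry & Duchamps (2021) obtain a deterministic limit.

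**Random time changes.** Giving each action its own stream of randomness is the *reward-stack* model of bandit theory (Lattimore & Szepesvári, 2020, Section 4.6). It is related to the time-change representations in Ethier & Kurtz (1986, Chapter 6). Time-changed Brownian motions describe the bandit limits of Kuang & Wager (2021), Fan & Glynn (2021), and Kalvit & Zeevi (2021). The last two works are the closest to ours in method: they combine a random time change with weak convergence of each stream to Brownian motion. Passing from convergence of additive noise to convergence of solutions is also standard (e.g., Mattingly et al., 2012). Our contribution is to apply these ideas to SGLB, where the streams can be taken to be Brownian from the start.

## 3. Background

### 3.1 General Setup

Fix a dataset $(x_i,y_i)_{i=1}^N$ and a loss $L(z,y)$. We identify a model with its vector of predictions $v\in\mathbb R^N$ and write
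$$
\mathcal L_N(v)=\frac1N\sum_{i=1}^N L(v_i,y_i),\qquad g(v)=N\nabla\mathcal L_N(v)=\big(\partial_zL(v_i,y_i)\big)_{i=1}^N .
$$
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

The weak learners, which we call trees, are indexed by a finite set $S$. Tree $s$ with parameters $\theta$ predicts $H_s\theta$, where $H_s$ is a fixed matrix. Fitting it to a vector $v$ by least squares gives the point of $\operatorname{im}H_s$ nearest to $v$. This point is $P_sv$, where $P_s$ is the orthogonal projector onto $\operatorname{im}H_s$. The predictions of all ensembles form the subspace $V_{\mathcal B}=\sum_s\operatorname{im}H_s$. The selection rule is a probability distribution $p(\cdot\,|\,v)$ on $S$ that depends measurably on $v$.

### 3.2 Standard Tools

Apart from the definition of Brownian motion, the proof of the main theorem uses three textbook facts.

- **Doob's inequality.** A square-integrable martingale $X$, in discrete time or with continuous paths, satisfies $\mathbb E\sup_{t\le T}\|X_t\|^2\le4\,\mathbb E\|X_T\|^2$.
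- **Grönwall's inequality.** If a bounded measurable $f\ge0$ satisfies $f(t)\le a+K\int_0^tf(u)\,du$ on $[0,T]$, then $f\le ae^{KT}$ on $[0,T]$.
- **Picard's theorem.** For a Lipschitz map $b$ and a continuous path $Z$ with $Z(0)=0$, the equation $F(t)=v+\int_0^tb(F(u))\,du+Z(t)$ has a unique continuous solution, which depends continuously on $Z$.

An SDE with a constant diffusion matrix is an integral equation of this form. In particular, for given $v$ and $b$, the law of its solution is determined by the law of $Z$.

## 4. SGLB Algorithm

The parameters are a learning rate $\epsilon>0$, an inverse temperature $\beta>0$, and a shrinkage rate $\gamma>0$. Put $\sigma=\sqrt{2N/\beta}$. The original algorithm starts at zero, and we allow any deterministic starting point $\widehat F_0$. In terms of predictions, iteration $\tau=0,1,\dots$ is as follows.

1. Compute an estimate $\widehat g_\tau$ of $g(\widehat F_\tau)$.
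2. Draw $\zeta'_\tau\sim\mathcal N(0,I_N)$ and select $s_\tau\sim p(\cdot\,|\,\widehat g_\tau+\sigma\epsilon^{-1/2}\zeta'_\tau)$.
3. Draw $\zeta_\tau\sim\mathcal N(0,I_N)$ and set
$$
\widehat F_{\tau+1}=(1-\gamma\epsilon)\widehat F_\tau-\epsilon P_{s_\tau}\big(\widehat g_\tau+\sigma\epsilon^{-1/2}\zeta_\tau\big). \tag{1}
$$

Each Gaussian vector is independent of everything drawn before it. We denote by $\mathcal F_\tau$ the history before iteration $\tau$ and put $F_\epsilon(t)=\widehat F_{\lfloor t/\epsilon\rfloor}$.

## 5. Convergence of SGLB

We use the following assumptions, all of which are made by Ustimenko & Prokhorenkova (2021).

- **Homogeneity:** $p(s\,|\,\lambda v)=p(s\,|\,v)$ for all $\lambda>0$.
- **Regular loss:** each $L(\cdot,y_i)$ is Lipschitz and has an $M$-Lipschitz derivative.
- **Unbiased estimates with bounded error:** $\mathbb E[\widehat g_\tau\,|\,\mathcal F_\tau]=g(\widehat F_\tau)$, and $\|\widehat g_\tau-g(\widehat F_\tau)\|$ is almost surely bounded by a constant independent of $\tau$ and $\epsilon$.

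Hence there is a constant $G$ such that $\|g(v)\|\le G$ for all $v$ and $\|\widehat g_\tau\|\le G$ almost surely. With $\zeta\sim\mathcal N(0,I_N)$, define
$$
\pi_s=\mathbb E\,p(s\,|\,\zeta),\qquad \bar P=\sum_{s\in S}\pi_sP_s,\qquad P_\infty=N\bar P .
$$
By homogeneity, $\pi$ is the law of the tree selected in step 2 when $\widehat g_\tau=0$. So $\pi_s$ is the quantity $p_*(s\,|\,0_N)$ of the original paper, and $P_\infty$ is the same matrix as there.

**Theorem 1.** *For every $T>0$, as $\epsilon\to0_+$, the process $F_\epsilon$ converges weakly in the Skorokhod space $D([0,T],\mathbb R^N)$ to the solution of*
$$
dF(t)=-\gamma F(t)\,dt-P_\infty\nabla\mathcal L_N(F(t))\,dt+\sqrt{2\beta^{-1}P_\infty}\,dW(t),\qquad F(0)=\widehat F_0, \tag{2}
$$
*where $W$ is a standard Wiener process. Moreover, $F$ and all the $F_\epsilon$ can be realized on one probability space so that $\sup_{t\le T}\|F_\epsilon(t)-F(t)\|\to0$ in probability for every $T$.*

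The first assertion is the main theorem of Ustimenko & Prokhorenkova (2021). Two of their hypotheses, non-degeneracy of $p$ and a lower bound on $L$, are not needed for it.

The same construction gives the order of approximation reported by Ustimenko & Beznosikov (2023).

**Theorem 2.** *On that probability space, for $\epsilon\le1$ and $t\le T$,*
$$
\big(\mathbb E\|F_\epsilon(t)-F(t)\|^2\big)^{1/2}\le C_T\big(1+\|\widehat F_0\|\big)\,\epsilon^{1/4},
$$
*where $C_T$ depends only on $T,N,|S|,G,M,\beta,\gamma$.*

For global convergence we restore the two omitted hypotheses: each $L(\cdot,y_i)$ is bounded below, and each $p(s\,|\,\cdot)$ is positive almost everywhere on some ball. Then every $\pi_s$ is positive. Since $\langle v,P_\infty v\rangle=N\sum_s\pi_s\|P_sv\|^2$, the restriction $P$ of $P_\infty$ to $V_{\mathcal B}$ is positive definite. Put $d=\dim V_{\mathcal B}$, $\Gamma=P^{-1/2}$, and
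$$
\mathcal L_N(v,\gamma)=\mathcal L_N(v)+\frac\gamma2\|\Gamma v\|^2,\qquad 
\delta_\Gamma(\gamma)=\inf_{V_{\mathcal B}}\mathcal L_N(\cdot,\gamma)-\inf_{V_{\mathcal B}}\mathcal L_N .
$$
Evaluating $\mathcal L_N(\cdot,\gamma)$ at near-minimizers of $\mathcal L_N$ shows that $\delta_\Gamma(\gamma)\to0$ as $\gamma\to0_+$.

**Theorem 3.** *Under these additional hypotheses, let $\widehat F_0=0$. If $\epsilon\to0_+$ and $\epsilon\tau\to\infty$, at any relative speed, then $\mathbb E\mathcal L_N(\widehat F_\tau)$ converges and*
$$
\lim\mathbb E\mathcal L_N(\widehat F_\tau)-\inf_{V_{\mathcal B}}\mathcal L_N\le\delta_\Gamma(\gamma)+\frac d{2\beta}\log\Big(1+\frac M\gamma\Big).
$$

For fixed $\gamma$ and $\beta\ge3d$, this gives the bound $\mathcal O\big(\delta_\Gamma(\gamma)+\frac d\beta\log\frac\beta d\big)$ of Theorem 2 in the original paper.

## 6. Proofs

### 6.1 Preliminaries

Fix $T$. Constants in $\mathcal O(\cdot)$ depend only on the quantities listed in Theorem 2. The drift of (2) is $b(v)=-\gamma v-\bar Pg(v)$. Since $\|\bar P\|\le1$, it is Lipschitz with constant $K=\gamma+M$.

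Define the *clock* of tree $s$ and the accumulated drift error by
$$
t_s(\tau)=\epsilon\,\#\{j<\tau:s_j=s\},\qquad 
R(\tau)=\epsilon\sum_{j<\tau}\big(\bar Pg(\widehat F_j)-P_{s_j}\widehat g_j\big).
$$

**Lemma 1.** *The random variable $D_\epsilon=\max_{\tau\le T/\epsilon}\big(\|R(\tau)\|+\sum_s|t_s(\tau)-\pi_s\epsilon\tau|\big)$ satisfies $\mathbb ED_\epsilon^2=\mathcal O(\epsilon)$.*

*Proof.* Let $\varphi$ be the density of $\zeta\sim\mathcal N(0,I_N)$, and let $q_s(v)=\int p(s\,|\,z)\varphi(z-v)\,dz$. Using $\sum_sp(s\,|\,z)=1$ and then integrating $\nabla\varphi$ along a segment, we get
$$
\sum_s|q_s(v)-\pi_s|\le\int|\varphi(z-v)-\varphi(z)|\,dz\le\int|\langle v,\nabla\varphi(z)\rangle|\,dz=\mathbb E|\langle v,\zeta\rangle|\le\|v\|. \tag{3}
$$
By homogeneity, $\mathbb P(s_j=s\,|\,\mathcal F_j,\widehat g_j)=q_s(w_j)$, where $w_j=\sqrt\epsilon\,\widehat g_j/\sigma=\mathcal O(\sqrt\epsilon)$.

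Both $t_s(\tau)-\pi_s\epsilon\tau$ and $R(\tau)$ have the form $\epsilon\sum_{j<\tau}Y_j$ with $\mathcal F_{j+1}$-measurable terms $Y_j=\mathcal O(1)$. The conditional means $\mathbb E[Y_j\,|\,\mathcal F_j]$ are, respectively,
$$
\mathbb E\big[q_s(w_j)-\pi_s\,\big|\,\mathcal F_j\big]\quad\text{and}\quad
\mathbb E\Big[\sum_s\big(\pi_s-q_s(w_j)\big)P_s\widehat g_j\,\Big|\,\mathcal F_j\Big],
$$
where the second expression uses unbiasedness. Both are $\mathcal O(\sqrt\epsilon)$ by (3), so they contribute $\mathcal O(\sqrt\epsilon)$ to $\epsilon\sum_{j<\tau}Y_j$. What remains is a martingale with at most $T/\epsilon$ orthogonal increments of size $\mathcal O(\epsilon)$. By Doob's inequality, its maximal norm has second moment $\mathcal O(\epsilon)$. ∎

### 6.2 Proof of Theorem 1

**The coupling.** Let $U$ be the collection of all random seeds used in steps 1 and 2 of the algorithm, so that a run is a function of $(U,\zeta_0,\zeta_1,\dots)$. Take standard Brownian motions $(B_s)_{s\in S}$ in $\mathbb R^N$, independent of each other and of $U$. We use the same ones for every $\epsilon$. When a tree is selected, step 3 takes the next unused increment of its Brownian motion:
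$$
-\sqrt\epsilon\,\zeta_\tau=B_s\big(t_s(\tau)+\epsilon\big)-B_s\big(t_s(\tau)\big),\qquad s=s_\tau. \tag{4}
$$

This does not change the law of the algorithm. Indeed, fix $a\in S^{\tau+1}$, and let $\zeta^a_0,\dots,\zeta^a_\tau$ be the vectors that (4) assigns to the deterministic sequence of trees $a$. They are distinct normalized increments at fixed positions, so they are i.i.d. $\mathcal N(0,I_N)$ and independent of $U$. The event $\{(s_0,\dots,s_\tau)=a\}$ is determined by $(U,\zeta^a_0,\dots,\zeta^a_{\tau-1})$, and on this event $\zeta_j=\zeta_j^a$ for all $j\le\tau$. Summing over $a$ shows that $\zeta_\tau$ is $\mathcal N(0,I_N)$ and independent of $(U,\zeta_0,\dots,\zeta_{\tau-1})$, as required.

**The two equations.** When we sum (1), the increments of each $B_s$ telescope. With $\tau=\lfloor t/\epsilon\rfloor$, we obtain the exact identity
$$
F_\epsilon(t)=\widehat F_0+\int_0^{\epsilon\tau}b(F_\epsilon(u))\,du+\sigma\sum_sP_sB_s\big(t_s(\tau)\big)+R(\tau). \tag{5}
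$$
Define $F$ as the solution of
$$
F(t)=\widehat F_0+\int_0^tb(F(u))\,du+Z(t),\qquad Z(t)=\sigma\sum_sP_sB_s(\pi_st). \tag{6}
$$
The process $Z$ is a Brownian motion whose covariance per unit time is $\sigma^2\sum_s\pi_sP_sP_s^\top=2\beta^{-1}P_\infty$. Hence $F$ has the law of the solution of (2).

**The comparison.** Subtracting (6) from (5) gives, for $t\le T$,
$$
\begin{aligned}
\|F_\epsilon(t)-F(t)\|\le{}&D_\epsilon+\sigma\sum_s\big\|B_s(t_s(\tau))-B_s(\pi_st)\big\|+\epsilon\sup_{u\le T}\|b(F(u))\|\\
&+K\int_0^t\|F_\epsilon(u)-F(u)\|\,du .
\end{aligned}\tag{7}
$$
The times $t_s(\tau)$ and $\pi_st$ lie in $[0,T]$ and differ by at most $D_\epsilon+\epsilon$. Let $\omega(\cdot)$ be the sum of the moduli of continuity of the paths $B_s$ on $[0,T]$. By Grönwall's inequality,
$$
\sup_{t\le T}\|F_\epsilon(t)-F(t)\|\le e^{KT}\Big(D_\epsilon+\sigma\,\omega(D_\epsilon+\epsilon)+\epsilon\sup_{u\le T}\|b(F(u))\|\Big).
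$$
The paths $B_s$ and $F$ are continuous and do not depend on $\epsilon$. So, almost surely, $\omega(h)\downarrow0$ as $h\downarrow0$ and the last supremum is finite. By Lemma 1, $D_\epsilon\to0$ in probability, and therefore the right-hand side tends to zero in probability. Weak convergence follows because the Skorokhod distance is at most the uniform distance. ∎

### 6.3 Proof of Theorem 2

We take $L^2$ norms in (7). The first term is $\mathcal O(\sqrt\epsilon)$ by Lemma 1.

For the second term, fix $s$. Let $\mathcal G_u$ be generated by $U$, the whole paths $B_{s'}$ with $s'\ne s$, and $B_s$ up to time $u$. Then $B_s$ is a Brownian motion for this filtration. The clock $t_s(\tau)$ is a bounded stopping time: to decide whether $t_s(\tau)\le u$, run the algorithm until it either completes $\tau$ iterations or asks for a value of $B_s$ beyond time $u$. The Itô isometry and Lemma 1 give
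$$
\mathbb E\big\|B_s(t_s(\tau))-B_s(\pi_st)\big\|^2=N\,\mathbb E|t_s(\tau)-\pi_st|=\mathcal O(\sqrt\epsilon).
$$

For the third term, note that $\|b(v)\|\le\gamma\|v\|+G$. Grönwall's inequality applied to (6) yields
$$
\sup_{u\le T}\|F(u)\|\le e^{\gamma T}\Big(\|\widehat F_0\|+GT+\sup_{u\le T}\|Z(u)\|\Big).
$$
By Doob's inequality for $Z$, the third term has $L^2$ norm $\mathcal O\big(\epsilon(1+\|\widehat F_0\|)\big)$.

Thus the bounded function $f(t)=(\mathbb E\|F_\epsilon(t)-F(t)\|^2)^{1/2}$ satisfies
$$
f(t)\le\mathcal O\big((1+\|\widehat F_0\|)\epsilon^{1/4}\big)+K\int_0^tf(u)\,du,
$$
and Grönwall's inequality completes the proof. ∎

### 6.4 Proof of Theorem 3

We follow the standard scheme of combining a finite-time estimate with ergodicity of the limit. When started in $V_{\mathcal B}$, both the chain and the diffusion stay there. In the coordinates $\Gamma F$, equation (2) is the ordinary Langevin equation. Hence the Gibbs measure $\mu(dv)\propto e^{-\beta\mathcal L_N(v,\gamma)}dv$ on $V_{\mathcal B}$ is invariant (see Raginsky et al., 2017). We also use the following special case of a known result, which plays no role in Theorems 1 and 2.

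**Theorem 4** (Eberle, 2016, Corollary 2). *Consider $dX=b(X)\,dt+\Sigma\,dW$ in $\mathbb R^d$, with $b$ Lipschitz and $\Sigma$ constant and positive definite. Suppose that, for some $\kappa>0$, we have $\langle b(v)-b(w),v-w\rangle\le-\kappa\|v-w\|^2$ whenever $\|v-w\|$ is large enough. Then there are $A,c>0$ such that the transition kernels $Q_t$ satisfy $\mathcal W_1(\nu Q_t,\nu'Q_t)\le Ae^{-ct}\,\mathcal W_1(\nu,\nu')$ for all $t\ge0$ and all probability measures $\nu,\nu'$. Here $\mathcal W_1$ is the Wasserstein distance of order one.*

This theorem applies on $V_{\mathcal B}$, since $\langle b(v)-b(w),v-w\rangle\le-\gamma\|v-w\|^2+2G\|v-w\|$.

**The limit.** Let $\epsilon\le\min(1,1/\gamma)$. The noise in (1) is conditionally centered, so convexity of $\|\cdot\|^2$ gives
$$
\mathbb E\|\widehat F_{\tau+1}\|^2\le(1-\gamma\epsilon)\,\mathbb E\|\widehat F_\tau\|^2+\epsilon\big(G^2/\gamma+\sigma^2N\big).
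$$
Therefore $\mathbb E\|\widehat F_\tau\|^2\le G^2/\gamma^2+\sigma^2N/\gamma$ for all $\tau$.

Fix $T$, put $k=\lfloor T/\epsilon\rfloor$, and let $\tau\ge k$. Given $\mathcal F_{\tau-k}$, the next $k$ iterations form a run of SGLB started at $\widehat F_{\tau-k}$. Theorem 2 compares this run with the diffusion, and Theorem 4 compares the diffusion with $\mu$. Since $\mathcal L_N$ is $G$-Lipschitz,
$$
\big|\mathbb E\mathcal L_N(\widehat F_\tau)-\mathbb E_\mu\mathcal L_N\big|\le G\big(C_T\epsilon^{1/4}+Ae^{-cT}\big)\Big(1+\mathbb E\|\widehat F_{\tau-k}\|+\int\|v\|\,\mu(dv)\Big).
$$
The last factor is bounded uniformly in $\epsilon$, $\tau$, and $T$. Letting $\epsilon\to0_+$ with $\epsilon\tau\to\infty$, and then $T\to\infty$, we get $\mathbb E\mathcal L_N(\widehat F_\tau)\to\mathbb E_\mu\mathcal L_N$.

**Its value.** We use the Gibbs variational principle with a Gaussian trial measure, as is customary in PAC-Bayesian analysis. Let $\nu=\mathcal N\big(0,P/(\beta\gamma)\big)$, so that $d\mu/d\nu\propto e^{-\beta\mathcal L_N}$. As a function of $\rho$, the quantity $\beta\,\mathbb E_\rho\mathcal L_N+\mathrm{KL}(\rho\|\nu)$ equals $\mathrm{KL}(\rho\|\mu)$ plus a constant, so it is smallest at $\rho=\mu$. Since $\mathrm{KL}(\mu\|\nu)\ge0$,
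$$
\mathbb E_\mu\mathcal L_N\le\mathbb E_\rho\mathcal L_N+\beta^{-1}\mathrm{KL}(\rho\|\nu).
$$
Take $\rho=\mathcal N\big(v,P/(\beta(\gamma+M))\big)$ with $v\in V_{\mathcal B}$. The gradient of $\mathcal L_N$ is $(M/N)$-Lipschitz and $\operatorname{tr}P\le Nd$, so
$$
\mathbb E_\rho\mathcal L_N\le\mathcal L_N(v)+\frac d{2\beta}\cdot\frac M{\gamma+M}.
$$
The formula for the divergence between two Gaussian measures gives
$$
\beta^{-1}\mathrm{KL}(\rho\|\nu)=\frac\gamma2\|\Gamma v\|^2+\frac d{2\beta}\Big(\log\Big(1+\frac M\gamma\Big)-\frac M{\gamma+M}\Big).
$$
Adding the last two displays and taking the infimum over $v$ proves the theorem. ∎

## 7. Conclusion & Future Work

Once each tree has its own Brownian motion, SGLB and its limit satisfy nearly the same integral equation, and a single law of large numbers controls the difference. The argument relies on two features of the original setting: the injected noise is Gaussian, and there are finitely many trees. It does not replace the general theory for chains that lack this structure. The constant in Theorem 2 grows with $|S|$, which is very large in practice, and it would be useful to find an equally short argument without this dependence. Another natural step is to apply the coupling to versions of SGLB with momentum.
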